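\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nue}{\nu_{\mathrm{edge}}}
\newcommand{\nup}{\nu_{\mathrm{pair}}}

\title[Almost correct protocols for the matching polytope]{The exact exponent of almost correct protocols for the matching polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The extension complexity of the matching polytope of $K_n$ is governed by the width of randomized protocols whose average output is the slack of an odd-set inequality. We determine the exact exponential growth rate of this width when the average may be off by an error tending to zero. The width is $\gamma^{n+o(n)}$, where $\gamma$ is given by a single-letter information-theoretic formula and $1.3<\gamma<1.332$. In particular, for large $n$ every extended formulation of the matching polytope has at least $1.3^n$ inequalities. This should be compared with the upper bound $\tilde O(2^{n/2})$ of Faenza et al. The base $\gamma$ is the best that any lower-bound argument tolerating small errors can give.
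\end{abstract}

\maketitle

\section{Introduction}

A polytope $P$ with many facets may be the affine image of a polytope with few. The least number of facets of such a lift is the \emph{extension complexity} $\xc(P)$. A \emph{slack matrix} of $P$ records the slack of each inequality of a description of $P$ at each vertex. The \emph{non-negative rank} $\rk_+(S)$ is the least number of non-negative rank-one matrices adding up to $S$.

\begin{theorem}[Yannakakis \cite{Yan}]\label{thm:yan}
If $\dim P\ge1$ and $S$ is a slack matrix of $P$, then $\xc(P)=\rk_+(S)$.
\end{theorem}

Faenza, Fiorini, Grappe and Tiwary \cite{FFGT} interpreted factorizations as protocols. Alice holds a row and Bob a column. They exchange messages using private randomness, and then one of them outputs a non-negative number. Following Szusterman \cite{Szu}, the \emph{width} of a protocol is the number of transcripts that can lead to a non-zero output.

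\begin{theorem}[{\cite{FFGT}, \cite[Proposition 1]{Szu}}]\label{thm:width}
The least width of a (Markovian) protocol with average output $S$ is $\rk_+(S)$.
\end{theorem}

Let $n=2m$. For an odd set $U\subset[n]$ and a perfect matching $M$ of $K_n$, write
\[
k(U,M)=|M\cap\delta(U)|,\qquad S_n^\rho(U,M)=k(U,M)-\rho\quad(0<\rho\le1).
\]
By Edmonds' theorem \cite{Edm}, $S_n^1$ is a slack matrix of the perfect matching polytope $P_{PM}(n)$, up to $\binom n2$ further rows. The matching polytope $P_{\rm match}(n)$ has $P_{PM}(n)$ as a face, and it equals $\{x:0\le x\le y\text{ for some }y\in P_{PM}(n)\}$. Hence the extension complexities of the two polytopes differ by $O(n^2)$.

Rothvoss \cite{Rot} proved that $\rk_+(S_n^1)\ge2^{\Omega(n)}$. Braun and Pokutta \cite{BP} extended this to every fixed $\rho$, using common information; see also \cite{Sin,Part}, and \cite{OAI} for semidefinite lifts. These arguments give very small constants in the exponent. From above, \cite{FFGT} gives $\xc(P_{PM}(n))\le\operatorname{poly}(n)2^{n/2}$, and \cite{Szu} gives a protocol of width $n^3\ln(n)\,1.5^n$ for $P_{\rm match}(n)$. This leaves the base of the exponential wide open.

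We determine the base for protocols that are almost correct. Let $\rk_+^\varepsilon(S)$ be the least non-negative rank of a non-negative matrix within $\varepsilon$ of $S$ in every entry. By Theorem \ref{thm:width}, it is the least width of a protocol whose average output is within $\varepsilon$ of $S$. Kaniewski, Lee and de Wolf \cite{KLW} noted that this quantity is $2^{\Omega(n)}$ for $S_n^1$ and $\varepsilon=O(1/n)$, by \cite{BP}, and showed that its semidefinite analogue is subexponential.

\begin{theorem}\label{thm:main}
Let $\gamma=\exp(\kappa(1/2)/2)$, where $\kappa$ is the function of Definition \ref{dfn:pattern}. Then $1.3<\gamma<1.332$. For every fixed $\rho\in(0,1]$ and every sequence $\varepsilon_n\to0$ of non-negative numbers,
\[
\rk_+^{\varepsilon_n}(S_n^\rho)\ge\gamma^{\,n-o(n)}.
\]
If moreover $\varepsilon_n\ge\exp(-n^{1/4})$, then $\rk_+^{\varepsilon_n}(S_n^\rho)=\gamma^{\,n+o(n)}$.
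\end{theorem}

\begin{cor}\label{cor:main}
Each of the following is at least $\gamma^{n-o(n)}$, and so at least $1.3^n$ for large even $n$:
\begin{enumerate}
\item $\xc(P_{PM}(n))$ and $\xc(P_{\rm match}(n))$;
\item $\xc(K)$, for any polytope $K\supset P_{PM}(n)$ satisfying $x(\delta(U))\ge\rho$ for all odd $U$, with $\rho>0$ fixed;
\item the size of any monotone formula deciding whether an $n$-vertex graph has a perfect matching.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\varepsilon_n=0$. Item (1) follows from Theorem \ref{thm:yan}. Item (2) follows from its version for nested polyhedra, $\rk_+(S_n^\rho)\le\xc(K)+1$ \cite{BFPS}. For (3) we use the reduction of \cite{FFGT,Hru}. By \cite{KW}, a formula with $L$ leaves partitions the pairs $(U,M)$ into $L$ rectangles, each with a common edge of $M\cap\delta(U)$. On such a rectangle $S_n^1$ counts the other cut edges, so $\rk_+(S_n^1)\le Ln^2$.
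\end{proof}

Item (3) gives an explicit base in the theorem of Raz and Wigderson \cite{RW}. Our approximations of $S_n^1$ have the same zeros as $S_n^1$. Thus no argument that uses only the zeros, and the entries up to an error $\exp(-n^{1/4})$, can give a base above $\gamma$ in (1). We do not determine the base for exact extended formulations.

Theorem \ref{thm:main} is in the spirit of the exact constant for set disjointness found by Braverman, Garg, Pankratov and Weinstein \cite{BGPW}. The upper bound combines Wyner's sampling \cite{Wyn} (see \cite{BJLP} for its use with non-negative rank) with random binning \cite{SW}. The lower bound runs two chain rules in opposite directions, as in \cite{BBCR}, and uses a martingale argument akin to the pinning lemma \cite{Mon,RT}. Its main new step describes the local structure of an arbitrary factorization: the vertices fall into classes whose members Alice's factor cannot tell apart, up to weights. A small factorization must have a dominant class, and such a class cannot detect that $|U|$ is odd.

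Section \ref{sec:patterns} defines $\gamma$. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bound, with four technical proofs placed in the Appendix. Logarithms are natural, $h$ is the binary entropy, and $D$ is relative entropy.

\section{Patterns and their cost}\label{sec:patterns}

\begin{dfn}\label{dfn:pattern}
A \emph{pattern} consists of a finite set $\T$ of types, two functions $\alpha_0,\alpha_1:\T\to\R_{\ge0}$ and a symmetric function $\beta:\T^2\to\R_{\ge0}$, such that the numbers
\[
Z_{xy}=\sum_{a,b}\beta(a,b)\alpha_x(a)\alpha_y(b)
\]
satisfy $Z_{00}=Z_{11}=1$. Its \emph{rate} is $Z_{01}$. Its \emph{cost} is
\[
I(a;b\mid u)+I(u;a,b),\qquad\text{where }\ \PP(u,a,b)=\tfrac12\beta(a,b)\alpha_u(a)\alpha_u(b).
\]
We let $\kappa(\lambda)$ be the infimum of the costs of the patterns of rate at most $\lambda$.
\end{dfn}

A pattern of rate $\lambda$ factorizes the matrix $\lambda^k$. Indeed, if $x$ is the indicator vector of $U$, then
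\begin{equation}\label{eq:product}
\lambda^{k(U,M)}=\sum_{\tau\in\T^n}f_\tau(U)g_\tau(M),\qquad f_\tau(U)=\prod_v\alpha_{x_v}(\tau_v),\quad g_\tau(M)=\prod_{vw\in M}\beta(\tau_v,\tau_w).
\end{equation}

For example, take $\T=\{0,1\}$ and $t=0.181$, with $\alpha_u(a)=t^{|a-u|}$ and $\beta(a,b)=t^{|a-b|}/(1+3t^2)$. The rate is $(3t+t^3)/(1+3t^2)<1/2$. With $y=t^2/(1+3t^2)$, the cost is
\[
\ln2+3h(2y)-2H(1-3y,y,y,y)\approx0.572<2\ln1.332 .
\]
This proves half of the next statement. The other half is proved in Appendix \ref{app:numeric}.

\begin{prop}\label{prop:numeric}
$2\ln1.3<0.525\le\kappa(1/2)<2\ln1.332$.
\end{prop}

We shall use two special types $\bullet_0,\bullet_1$ which reveal $u$, meaning that $\alpha_u(\bullet_{u'})=\mathbf 1_{u=u'}$.

\begin{lem}\label{lem:basic}
The rate of a pattern can be raised to any larger value without changing its cost. Moreover, $\kappa(\lambda)\to\kappa(1/2)$ as $\lambda\downarrow1/2$.
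\end{lem}

\begin{proof}
Adjoin $\bullet_0,\bullet_1$ as new types. Setting $\beta(\bullet_0,\bullet_1)=\beta(\bullet_1,\bullet_0)=\delta$ adds $\delta$ to the rate and does not change the law of $(u,a,b)$. If instead we multiply $\beta$ by $1-\delta$ and set $\beta(\bullet_u,\bullet_u)=\delta$, we obtain $\kappa((1-\delta)\lambda)\le\kappa(\lambda)+h(\delta)+\delta\ln2$. Finally, $\kappa$ is non-increasing.
\end{proof}

\section{Patterns give protocols for the matching polytope}\label{sec:upper}

We first compress \eqref{eq:product} down to the cost of the pattern.

\begin{prop}\label{prop:compress}
For every $c>\kappa(1/2)$ there is $\eta>0$ such that, for large $m$, some non-negative matrix $N$ satisfies $\rk_+(N)\le e^{cm}$ and $|N-2^{-k}|\le e^{-\eta m}$ in every entry.
\end{prop}

\begin{proof}
By Lemma \ref{lem:basic}, take a pattern of rate exactly $1/2$ and cost $c'<c$. At the price of a factor $n$ in the rank, we treat each size $|U|=pn$ separately. Give $u$ the law $\operatorname{Bernoulli}(p)$, keep the law of $(a,b)$ given $u$, and put
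\[
h_0=H(a,b\mid u),\qquad h_1=2H(a\mid u),\qquad h_2=H(a,b).
\]
Then $h_0\le\min(h_1,h_2)$. The quantity $h_1+h_2-2h_0=I(a;b\mid u)+I(u;a,b)$ is concave in $p$, so it is at most $c'$ at $p$ or at $1-p$. Complementing $U$ does not change $k$, so we may assume that $h_1+h_2-2h_0\le c'$.

Fix a small $\delta>0$. Replace $f_\tau(U)$ by $0$ unless the empirical law of $(x_v,\tau_v)_v$ is within $\delta$ of the law of $(u,a)$. Replace $g_\tau(M)$ by $0$ unless the empirical law of $(\tau_v,\tau_w)_{vw\in M,\,v<w}$ is within $\delta$ of the law of $(a,b)$. The sum \eqref{eq:product} becomes a matrix $N_0\le2^{-k}$, and $2^{-k}-N_0\le e^{-\Omega(m)}$. This is clear if $k>\delta m/10$. Otherwise it follows from Hoeffding's inequality, because the edges receive independent pairs of types under the probability $2^kf_\tau(U)g_\tau(M)$.

We have $2\E\ln\alpha_u(a)+\E\ln\beta(a,b)=-h_0$. Rescaling the factors and counting types, we can therefore write
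\[
N_0=e^{-m(h_0-\epsilon)}\sum_\tau\varphi_\tau(U)\psi_\tau(M),\qquad
\sum_\tau\varphi_\tau(U)\le e^{m(h_1+\epsilon)},\qquad\sum_\tau\psi_\tau(M)\le e^{m(h_2+\epsilon)},
\]
with $\varphi_\tau,\psi_\tau\in[0,1]$. Here $\epsilon>0$ does not depend on $p$ and tends to $0$ with $\delta$.

Let $T$ contain each $\tau$ independently with probability $q=e^{-m(h_1+h_2-h_0+4\epsilon)}$. Put
\[
X(U)=\sum_{\tau\in T}\varphi_\tau(U),\qquad Y(M)=\sum_{\tau\in T}\psi_\tau(M),\qquad\Lambda=e^{-m(h_0-\epsilon)}/q\le e^{m(c'+5\epsilon)}.
\]
Then $\E X,\E Y\le1$. Separating the diagonal terms of $XY$ from the others gives
\[
0\le\Lambda\,\E[XY]-N_0\le\Lambda\,\E X\,\E Y\le e^{-\epsilon m}.
\]
Let $\bar X=\min(X,m^2)$ and $\bar Y=\min(Y,m^2)$. Since $\E e^X,\E e^Y\le e^{e-1}$, this truncation changes $\Lambda\E[XY]$ by $e^{-\Omega(m^2)}$.

Now $\Lambda\bar X\bar Y$ is a random non-negative rank-one matrix whose entries lie in $[0,m^4\Lambda]$ and have mean at most $2$. Let $N$ be the average of $\lceil m^4\Lambda e^{3\epsilon m}\rceil$ independent copies. By Bernstein's inequality, an entry of $N$ deviates from its mean by more than $e^{-\epsilon m}$ with probability at most $2\exp(-e^{\epsilon m}/6)$. There are $e^{O(m\ln m)}$ entries, so a union bound applies. It remains to choose $\delta$ with $c'+8\epsilon<c$.
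\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Adding a constant raises the rank by at most one, so let $\rho=1$. The numbers $b_j=2j-1+(-1)^j$ are non-negative, $b_0=b_1=0$, and for $k\ge1$,
\[
k-1=2^{-k}\sum_jb_j\binom kj .
\]
Let $d=\lceil m^{2/3}\rceil$. With $N$ from Proposition \ref{prop:compress} and all products taken entrywise, set
\[
\tilde S=\frac{k(k-1)}m\sum_{0\le i<d}\Big(1-\frac km\Big)^i+\Big(1-\frac km\Big)^dN\sum_{j\le d}b_j\binom kj .
\]
The matrix $\binom kj$ counts $j$-sets of cut edges and $m-k$ counts uncut edges. Their non-negative ranks are thus at most $n^{2j}$ and $n^2$. Hence $\rk_+(\tilde S)\le n^{O(d)}e^{cm}$.

The first term of $\tilde S$ equals $(k-1)\big(1-(1-k/m)^d\big)$. Replacing $N$ by $2^{-k}$ changes the second term by at most $n^{O(d)}e^{-\eta m}$. After this replacement the total is $k-1$ when $k\le d$, and is within $me^{-d^2/m}$ of $k-1$ when $k>d$. So $|\tilde S-S_n^1|\le\exp(-n^{1/4})$ for large $n$. Note that $\tilde S$ vanishes exactly where $k=1$. Finally let $c\downarrow\kappa(1/2)$.
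\end{proof}

\section{Protocols give patterns}\label{sec:lower}

Suppose that the lower bound of Theorem \ref{thm:main} fails. Then there is $c<\kappa(1/2)$ such that, for infinitely many $m$, we have non-negative functions $f_w,g_w$ with
\[
N(U,M)=\sum_{w=1}^rf_w(U)g_w(M),\qquad r\le e^{cm},\qquad|N-(k-\rho)|\le\varepsilon_n\to0 .
\]
By Lemma \ref{lem:basic} we may fix $1/2<\lambda_0<\lambda_1<1$ with $c<\kappa(\lambda_1)$. We shall use de Finetti's theorem repeatedly, often in the following form.
\begin{itemize}
\item[$(*)$] In an exchangeable sequence of events, almost surely either none occurs, or those that occur have positive density.
\end{itemize}

\subsection{The local limit of a factorization}

Let $e_i=\{2i-1,2i\}$. A bijection $\sigma:[2m]\to[n]$ and a vector $x\in\{0,1\}^{2m}$ encode the matching $M=\{\sigma(e_i):i\le m\}$ and the set $U=\sigma(\{v:x_v=1\})$. The edge $e_i$ is \emph{cut} if $x_{2i-1}\ne x_{2i}$. Otherwise it is \emph{uncut}, and the common bit is its \emph{value}.

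Let $Y\subset\N$ be a finite set of odd size. The measure $\Q_Y^m$ gives weight
\[
\frac{f_w(U)g_w(M)}{(2m)!\,2^m}
\]
to each triple $(w,\sigma,x)$ whose cut edges are exactly the $e_i$ with $i\in Y$. The marginal of $(\sigma,x)$ has density $|Y|-\rho+o(1)$ with respect to the uniform probability on such pairs.

Given $w$ and $\sigma$, we view $f_w$ as a function on the odd vectors of $\{0,1\}^{2m}$. Write $y\oplus A$ for $y$ with the coordinates in $A$ flipped. For $t\le m$ and $A\subset[2t]$ of even size, put
\[
F_t(y)=\sum_{I\subset\{t+1,\dots,m\}}f_w\Big(y\oplus\bigcup_{i\in I}e_i\Big),\qquad R_t(A)=\frac{F_t(x\oplus A)}{F_t(x)} .
\]
For the other finite even sets $A\subset\N$, put $R_t(A)=1$. We adjoin independent uniform \emph{scales} $s_1,s_2,\ldots\in[0,1]$, and set $t_j=\lceil s_jm\rceil$ and $R^j=R_{t_j}$.

If $Y\subset[t]$ and $A\subset[2t]$, then $\int R_t(A)\,d\Q_Y^m$ is at most the mass of $\Q_{Y'}^m$, where $Y'$ indexes the cut edges of $x\oplus A$. This mass is bounded, so the distributions of $(s,x,(R^j)_j)$ are tight. Along a subsequence they converge weakly, for every $Y$, to a measure $\Q_Y$ of mass $|Y|-\rho$. In the limit we define $\Phi_j(x\oplus A)=R^j(A)$. This is a function on the vectors that differ from $x$ on a finite even set, and $\Phi_j(x)=1$.

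\begin{lem}\label{lem:limit}
The limit measures have the following properties.
\begin{itemize}
\item[(E)] Permuting finitely many edges, or swapping the ends of an edge, maps $\Q_Y$ to $\Q_{Y'}$, where $Y'$ is the image of $Y$.
\item[(G)] Fix $L$ and $j$. Under $\sum_{Y\subset[L]}\Q_Y$, condition on $s$, on $(x_v)_{v>2L}$, and on the functions $\Phi_i$ with $s_i\le s_j$, each taken up to a positive factor. Then the law of $(x_v)_{v\le2L}$ is proportional to $\Phi_j$.
\item[(D)] Almost surely, for every $j$, every uncut edge $e$ and every $y$ that agrees with $x$ on $e$, we have $\Phi_j(y\oplus e)=R^j(e)\Phi_j(y)$.
\end{itemize}
\end{lem}

\begin{proof}
Each $t_j$ tends to infinity in probability, so (E) follows from the symmetry of $\Q_Y^m$.

For $t\ge L$, let $P_t^L$ be the probability on odd $\xi\in\{0,1\}^{2L}$ proportional to $F_t(\xi,(x_v)_{v>2L})$. It is a continuous function of $x$ and $R_t$. Work under $\sum_{Y\subset[L]}\Q_Y^m$. Summing over the values of $e_{t+1},\dots,e_m$ shows that $P_t^L$ is the conditional law of $(x_v)_{v\le2L}$ given $w$, $\sigma$ and $(x_v)_{2L<v\le2t}$. These data determine $P_{t'}^{L'}$ whenever $L\le L'\le t'\le t$. Hence
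\[
\int\big(\mathbf 1[(x_v)_{v\le2L}=\xi]-P_{t_j}^L(\xi)\big)\,\psi\longrightarrow0
\]
for every bounded continuous function $\psi$ of finitely many of the variables $s_i$, $x_v$ $(v>2L)$ and $P_{t_i}^{L'}$ $(L'\ge L)$, provided that $\psi$ vanishes unless $s_i\le s_j$ for each $P_{t_i}^{L'}$ it involves. In the limit, the $P_{t_i}^{L'}$ with $L'\ge L$ describe $\Phi_i$ up to a factor. This proves (G).

The sequence $(P_t^L)_{L\le t\le m}$ is a bounded martingale, so $\sum_t\int\|P_t^L-P_{t-1}^L\|^2=O_L(1)$. Thus $P_t^L-P_{t-1}^L\to0$ in measure at $t=t_j$. Now $F_{t-1}(y)=F_t(y)+F_t(y\oplus e_t)$, and by symmetry we may replace $e_t$ by $e_{L+1}$. So in the limit $\Phi_j(y)+\Phi_j(y\oplus e_{L+1})$ is proportional to $\Phi_j(y)$, as $y$ ranges over the vectors equal to $x$ outside $[2L]$. Taking $y=x$ identifies the factor. As $L$ is arbitrary, (D) follows from (E).
\end{proof}

\subsection{Classes of interchangeable vertices}

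Fix a scale and write $\Phi=\Phi_j$. For distinct $v,w\in\N$, consider the identity
\begin{equation}\label{eq:link}
\Phi(y\oplus\{v,w\})=\theta\,\Phi(y).
\end{equation}
Write $v\approx w$ if, for some $\theta\in(0,\infty)$, it holds for all $y$ with $y_v=y_w=0$. Write $v\sim w$ if, for some $\theta\in(0,\infty)$, it holds for all $y$ with $(y_v,y_w)=(0,1)$. Both relations are symmetric, and we call them \emph{links}. We also set $v\sim v$.

Two links at $w$ can be applied one after the other, in the order dictated by $y_w$, and this restores $y_w$. For distinct $v,w,v'$ we get
\[
v\sim w\sim v'\Rightarrow v\sim v',\qquad v\approx w\approx v'\Rightarrow v\sim v',\qquad v\sim w\approx v'\Rightarrow v\approx v'.
\]
So $\sim$ is an equivalence relation. Call two classes, possibly equal, \emph{partners} if they contain vertices $v\approx w$. Then all pairs of distinct vertices, one from each class, are so linked. Each class has at most one partner.

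A class $G$ is \emph{self-paired} if it is infinite and is its own partner. In that case $\Phi(x\oplus A)>0$ for every finite even $A\subset G$, so the ratio $\theta_{vw}$ of each link $v\approx w$ in $G$ is uniquely determined. Flipping four vertices in two ways gives $\theta_{vw}\theta_{v'w'}=\theta_{vw'}\theta_{v'w}$. Hence $\theta_{vw}=z_vz_w$ for unique \emph{weights} $z_v>0$. Composing links, we obtain
\begin{equation}\label{eq:weights}
\Phi(y\oplus\{v,w\})=z_v^{1-2y_v}z_w^{1-2y_w}\,\Phi(y)\qquad\text{for all $y$ and all distinct }v,w\in G.
\end{equation}
Put $\zeta_v=z_v^{1-2x_v}$ for $v\in G$, and $\zeta_v=0$ for $v\notin G$. The \emph{rate} of $G$ is
\begin{equation}\label{eq:rate}
\lambda(G)=\liminf_{L\to\infty}\frac1L\sum_{i\le L}\lambda_{e_i},\qquad\text{where }\ \lambda_{\{v,w\}}=\frac{\zeta_v+\zeta_w}{1+\zeta_v\zeta_w}.
\end{equation}
For an uncut edge $e$, the number $\lambda_e$ is the ratio of the total weight of the cut states of $e$ to that of its uncut states, when only the ends in $G$ may change.

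Let $\mathcal D_j$ be the event that scale $j$ has a self-paired class of rate greater than $\lambda_0$. For every $L$, it depends only on $(x_v)_{v>2L}$ and on $\Phi_j$ up to a factor.

\subsection{A small factorization has a class of large rate}

\begin{prop}\label{prop:dominant}
For every odd $k$, $\Q_{[k]}$-almost surely some $\mathcal D_j$ occurs.
\end{prop}

Suppose instead that the event $\mathcal E=\bigcap_{j\ge2}\mathcal D_j^c$ has positive measure, and let $\PP=\Q_{[k]}(\,\cdot\mid\mathcal E)$. The scales are exchangeable, so by $(*)$ the event $\mathcal D_1$ fails $\PP$-almost surely. From now on we work at scale $1$, write $R=R^1$, and call $(x,R)$ the \emph{array}. Under $\PP$ the uncut edges are still exchangeable, and those of value $1$ have density $1/2$.

Set aside two uncut edges $e_{k+1}=\{p,p'\}$ and $e_{k+2}=\{q,q'\}$, and let $B$ be the set of all other vertices. We compare two laws of an array on $B$ and two further vertices, called the \emph{roots}:
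\begin{itemize}
\item $\nue$ is the law of the array restricted to $B\cup\{p,p'\}$;
\item $\nup$ is the law of the array restricted to $B\cup\{p,q\}$, given $x_p=x_q$.
\end{itemize}
After renumbering, $\nue$ is also the law of the whole array rooted at any uncut edge. The bound on $r$ enters only through the next lemma, proved in Appendix \ref{app:info}.

\begin{lem}\label{lem:info}
$D(\nue\|\nup)\le\E\ln(1+R(e_{k+1}))-\ln2+c<\infty$. In particular, $\nue\ll\nup$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:dominant}]
\emph{Step 1: links can be tested in $B$.} Say that a link between $v$ and $w$ \emph{fails on} a set $A$ disjoint from $\{v,w\}$ if no $\theta$ works in \eqref{eq:link} for the relevant $y$ that agree with $x$ outside $A\cup\{v,w\}$. A link that fails does so on a finite set, since two vectors $y$ suffice to witness the failure. We claim that, almost surely, this set can be chosen to avoid any prescribed finite set of ends of uncut edges.

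By $(*)$, an uncut edge that meets $A$ but not $\{v,w\}$ can be replaced by infinitely many other edges. The remaining case is that $A$ contains the other end of an uncut edge through $v$ or $w$. Consider this property of a rooted array: if a link between the first root and a vertex of $B$ fails on $A'\cup\{\text{second root}\}$, with $A'\subset B$ finite, then it fails on $A'\cup\{b\}$ for infinitely many $b\in B$. It holds $\nup$-almost surely by $(*)$, and hence $\nue$-almost surely. The claim follows.

\emph{Step 2: labels.} The \emph{label} $\ell(v)$ of a vertex $v\notin B$ records the trace of its class on $B$, which may be empty. If the class is self-paired, the label also records $z_v$. By Step 1, $\ell(v)$ is a function of the array on $B\cup\{v\}$.

If $p\approx q$, then by $(*)$ we have $b\approx q$ for some $b\in B$, so $p\sim b$. Thus, $\nup$-almost surely, roots that are $\approx$-linked have non-empty traces. The same then holds $\nue$-almost surely.

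\emph{Step 3: the law of one edge.} Attach to an uncut edge $e$ its value $u$, the number $\theta=R(e)^{1-2u}\in[0,\infty]$, and the labels $\ell_1,\ell_2$ of its ends. Given the array on $B$, the data of $e_{k+1}$ and $e_{k+2}$ are independent, with a common law $\pi$. For events involving finitely many given classes, $\pi$ is the limiting frequency along the edges of $B$. To see this, exchange the two edges with distant edges of $B$ and average. Under $\pi$, the bit $u$ is uniform and the two ends play symmetric roles.

Call a class with non-empty trace \emph{free} if, under $\pi$, it occurs with positive probability together with each value of $u$. Almost surely $\pi$ has the following properties.
\begin{itemize}
\item[(a)] Given $(\theta,\ell_1,\ell_2)$, the odds of $u=1$ are $\theta$.
\item[(b)] We have $0<\theta<\infty$ if and only if both ends lie in free classes. In that case the classes are partners, and if they coincide then $\theta$ is the product of the two weights.
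\item[(c)] For every self-paired class, the $\pi$-mean of the quantity $\lambda_e$ in \eqref{eq:rate} is at most $\lambda_0$.
\end{itemize}

For (a), note that by (D) the numbers $\theta$, like the classes and weights, are determined by $\Phi$ up to a factor. By (G) and (D), the values of the uncut edges among $e_1,\dots,e_L$ are conditionally independent with odds $\theta$. The law of large numbers gives (a) almost surely under $\Q_{[k]}$, and hence under $\PP$.

For (b), suppose that $R(e)>0$. By (D) the ends are $\approx$-linked, so by Step 2 they lie in partner classes with non-empty traces. These classes are free by (a). Conversely, suppose that both ends lie in free classes. Exchange the bit of each end with that of a member of its class having the opposite bit. This gives a vector $y$ with $\Phi(y)>0$ in which both ends of $e$ are flipped, so $R(e)>0$ by (D). The formula for $\theta$ is \eqref{eq:weights}. Finally, (c) holds because $\mathcal D_1$ fails.

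Under $\nup$, given the array on $B$, the common bit $u$ of the roots is uniform and their labels are independent given $u$. By data processing,
\[
D(\nue\|\nup)\ge\E\,I_\pi(\ell_1;\ell_2\mid u).
\]
By (a), the $\pi$-mean of $\ln(1+R(e))$ is $H_\pi(u\mid\theta,\ell_1,\ell_2)$. So Lemma \ref{lem:info} gives
\[
\E\big[H_\pi(u\mid\theta,\ell_1,\ell_2)-I_\pi(\ell_1;\ell_2\mid u)\big]\ge\ln2-c>\ln2-\kappa(\lambda_1).
\]
This contradicts Lemma \ref{lem:merge} below.
\end{proof}

\begin{lem}\label{lem:merge}
If a law $\pi$ as above satisfies {\rm(a), (b), (c)}, then
\[
H_\pi(u\mid\theta,\ell_1,\ell_2)-I_\pi(\ell_1;\ell_2\mid u)\le\ln2-\kappa(\lambda_1).
\]
\end{lem}

The proof, in Appendix \ref{app:merge}, turns $\pi$ into a pattern.

\subsection{A class of large rate cannot detect parity}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix $J$. On $\bigcup_{j\le J}\mathcal D_j$, select the index $j\le J$ with the smallest $s_j$ among those for which $\mathcal D_j$ occurs. By $(*)$, infinite classes have positive density. Among the self-paired classes of rate greater than $\lambda_0$ at the selected scale, finitely many have the largest density. Choose one of them, $G$, uniformly at random.

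This choice is equivariant under (E). Whether $j$ is selected, and the list from which $G$ is then drawn, are determined by the conditioning data in (G). So (G) remains valid given the choice.

For $i,l\ge0$ with $k=i+l$ odd, restrict $\Q_{[k]}$ to the event that a class $G$ is chosen, that $e_1,\dots,e_i$ miss $G$, and that $e_{i+1},\dots,e_k$ meet $G$. Let $\mu_{i,l}$ be the image of this measure under $\lambda(G)$. We claim that
\begin{equation}\label{eq:recursion}
d\mu_{i,l+2}(\lambda)=\lambda^2\,d\mu_{i,l}(\lambda).
\end{equation}
Apply (G) with $L=k+2$, and condition further on all coordinates outside $G\cap(e_{k+1}\cup e_{k+2})$. Suppose that the first $k$ edges are cut and that the last two meet $G$. By parity, these two are both cut or both uncut. By \eqref{eq:weights}, the ratio of the two probabilities is $\lambda_{e_{k+1}}\lambda_{e_{k+2}}$, evaluated in any uncut state. This product vanishes when one of the two edges misses $G$. So $\mu_{i,l+2}$ is obtained by inserting the factor $\lambda_{e_{k+1}}\lambda_{e_{k+2}}$ in the definition of $\mu_{i,l}$. The sequence $\lambda_{e_{k+1}},\lambda_{e_{k+2}},\dots$ is exchangeable, hence conditionally i.i.d.\ with mean $\lambda(G)$. This proves \eqref{eq:recursion}, and it also shows that $\lambda(G)<\infty$ almost everywhere.

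By \eqref{eq:recursion}, there are measures $\mu_i$ on $(\lambda_0,\infty)$ with $d\mu_{i,l}=\lambda^l\,d\mu_i$. By (E) and the binomial theorem, for every odd $k$,
\[
\Q_{[k]}\Big(\bigcup_{j\le J}\mathcal D_j\Big)=\sum_i\binom ki\int\lambda^{k-i}\,d\mu_i=\sum_d\binom kd\lambda_0^{k-d}c_d,
\]
where $c_d=\sum_{i\le d}\binom di\int(\lambda-\lambda_0)^{d-i}\,d\mu_i\ge0$.

Now let $J\to\infty$. The left side tends to $k-\rho$ by Proposition \ref{prop:dominant}, and each $c_d$ stays bounded. A diagonal subsequence gives numbers $c_d\ge0$ with
\begin{equation}\label{eq:cone}
k-\rho=\sum_{d=0}^k\binom kd\lambda_0^{k-d}c_d\qquad\text{for every odd }k.
\end{equation}
Lemma \ref{lem:entire} in Appendix \ref{app:entire} shows that, since $\lambda_0>1/2$, this identity extends to $k=0$. There it reads $-\rho=c_0\ge0$, a contradiction.
\end{proof}

We leave two questions open. Is the two-type pattern of Section \ref{sec:patterns}, tuned to rate $1/2$, optimal? This would give $\gamma\approx1.331$. And does exact correctness cost an exponential factor more than almost correctness, or is $\xc(P_{PM}(n))=\gamma^{n+o(n)}$?

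\section{Appendix}

\subsection{The information inequality: proof of Lemma \ref{lem:info}}\label{app:info}

Let $K$ be a function of finitely many coordinates of a rooted array, with $\ln K$ bounded and continuous. Let $\chi\in[0,1]$ be a continuous function of finitely many coordinates of $x,R^2,\dots,R^J$, with positive $\Q_{[k]}$-integral. It will approximate $\mathbf 1_{\mathcal E}$. Renumber $B$ as $\N$, and choose $L\ge k$ so that $K$ and $\chi$ involve only $[2L]$ and, in the case of $K$, the roots.

Return to finite $m$, under the probability proportional to $\chi\,\Q_{[k]}^m$. The scale $s_1$ remains uniform and independent of $(w,\sigma,x)$. Constants below may depend on $k$, $L$ and $\chi$.

Each triple $(w,\sigma,U)$ has probability $O\big(f_w(U)g_w(M)/((2m)!\,2^m)\big)$. Therefore
\begin{align*}
H(\sigma,U\mid w)&\ge\ln((2m)!\,2^m)-\ln r-O(1),\\
H(w,\sigma,U)&\ge\ln((2m)!\,2^m)-\E\ln(f_wg_w)-O(1).
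\end{align*}
Apply Gibbs' inequality with weights $f_w$ for $U$, weights $g_w$ for $\sigma$, and weights $(\sum_Uf_w)(\sum_\sigma g_w)$ for $w$. Since $N\le m+1$, this gives
\[
H(w)+H(U\mid w)+H(\sigma\mid w)\le\ln\big((m+1)4^m(2m)!\big)-\E\ln(f_wg_w).
\]
Adding the first two inequalities and subtracting the third, we find
\begin{equation}\label{eq:entlower}
H(\sigma\mid w,U)+H(U\mid w,\sigma)\ge\ln(2m)!-cm-O(\ln m).
\end{equation}

We now bound both entropies from above. Given $w$, $\sigma$ and $(x_v)_{v\le2L}$, the ratio $F_m(x)/F_L(x)$ is a probability distribution on the values of $e_{L+1},\dots,e_m$. Hence
\[
H(U\mid w,\sigma)\le O(1)+\sum_{t>L}\E\ln(1+R_t(e_t)).
\]
For distinct $v,v'\in(2L,2t]$, let $K_t(v,v')$ be the value of $K$ on $(x,R_t)$ with roots $v,v'$. Let $\bar K_t$ be the sum of $K_t(v,v')$ over the ordered pairs with $x_v=x_{v'}$, divided by $2t^2$.

Reveal $\sigma$ first on $[2L]$, and then on $e_m,e_{m-1},\dots,e_{L+1}$. When we come to $e_t$, the revealed data, together with $w$ and $U$, determine $K_t$ as a function of a pair of unused vertices of $K_n$. Gibbs' inequality and $\ln y\le y-1$ give
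\[
H(\sigma\mid w,U)\le O(\ln m)+\sum_{t>L}\Big(\ln(2t^2)+\E\big[\bar K_t-1-\ln K_t(e_t)\big]\Big).
\]
We have $\sum_{t>L}\ln(2t^2)=\ln(2m)!-m\ln2+O(\ln m)$. Comparing with \eqref{eq:entlower}, and taking $t=t_1$ (the event $t_1\le L$ is negligible), we obtain
\begin{equation}\label{eq:local}
\E\big[\ln(1+R_t(e_t))-\ln K_t(e_t)+\bar K_t-1\big]\ge\ln2-c-o(1).
\end{equation}

Up to $o(1)$, we may replace $e_t$ by $e_{L+1}$ in \eqref{eq:local}, and $\bar K_t$ by $2\cdot\mathbf 1[x_{2L+1}=x_{2L+3}]\,K_t(2L+1,2L+3)$. Indeed, let $t_0=\min_{j\le J}t_j$, and let $t^-$ be the largest of $L$ and those $t_j$, $j\le J$, that are less than $t$. With probability tending to one, both blocks $(L,t_0]$ and $(t^-,t]$ contain at least $\sqrt m$ edges. Condition on $s$. The weight $\chi$ is invariant under permutations of edges, and swaps of ends, within either block. So each single term may be replaced by its average over its block. Under the unweighted measure, all edges in $(L,t]$ are exchangeable. Hence the average over either block differs from the average over $(L,t]$ by $o(1)$ in $L^2$. This persists under the bounded weight $\chi$.

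Here $\ln(1+R_t(e))$ has bounded moments of every order, because $R_t(e)$ has bounded mean. We may therefore let $m\to\infty$, and then let $\chi\to\mathbf 1_{\mathcal E}$ in $L^2(\Q_{[k]})$. By (E), neither the $L^2$ norm of the integrand nor its integral over $\mathcal E$ depends on $L$. The result is
\[
\int\ln K\,d\nue-\int K\,d\nup+1\le\E\ln(1+R(e_{k+1}))-\ln2+c.
\]
The supremum of the left side over $K$ is $D(\nue\|\nup)$, by the variational formula for relative entropy. \qed

\subsection{From many classes to one: proof of Lemma \ref{lem:merge}}\label{app:merge}

We may assume that $I(\ell_1;\ell_2\mid u)<\infty$. For a set $C$ of labels, put $p_u(C)=\pi(\ell_1\in C\mid u)$ and $\omega(C)=\sqrt{p_0(C)p_1(C)}$. The values of $\omega$ on the classes sum to at most $1$. Let $G$ be a free self-paired class with $\omega(G)$ maximal, or $G=\emptyset$ if there is none. Let $\Sigma$ be the sum of $\omega(C)$ over the other free classes.

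Independently at each end, mark a vertex of $G$ with probability $\min(1,\Sigma/\omega(G))$, and append the mark to its label. This changes neither term in the lemma. It splits $G$ into an unmarked part $G_1$ and a marked part $G_2$, with $\omega(G_2)=\min(\omega(G),\Sigma)$. Give end $i$ the type $a_i$, equal to its weight $z_i$ if the end is in $G_1$, and to $\bullet_u$ otherwise.

\emph{Step 1: passing to types loses nothing.} We claim that
\begin{equation}\label{eq:mergeclaim}
H(u\mid\theta,\ell_1,\ell_2)-H(u\mid a_1,a_2)\le I(\ell_1;\ell_2\mid u)-I(a_1;a_2\mid u).
\end{equation}
By (a) and (b), the left side is the integral of $h(\theta/(1+\theta))$ over the edges whose ends are not both in $G_1$. The right side is $D(\pi\|\tilde\pi)$. Here both are laws of $(u,\ell_1,\ell_2)$, and $\tilde\pi$ is obtained by resampling each $\ell_i$ independently given $(u,a_i)$.

Call $G_1$, $G_2$ and the other free classes \emph{parts}. A \emph{cell} is an ordered pair of parts other than $(G_1,G_1)$. It is \emph{allowed} if its parts lie in partner classes, and \emph{forbidden} otherwise. Let $\pi_u,\tilde\pi_u$ be the probabilities that the edge lies in a given cell and has value $u$. With $d(p,q)=p\ln(p/q)-p+q\ge0$, data processing gives
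\[
D(\pi\|\tilde\pi)\ge\sum_{\rm cells}\sum_ud(\pi_u,\tilde\pi_u).
\]
On a forbidden cell $\pi_0=\pi_1=0$, so the inner sum is at least $2\sqrt{\tilde\pi_0\tilde\pi_1}$. Only the allowed cells contribute to the left side of \eqref{eq:mergeclaim}. For every $s>0$, such a cell contributes at most
\[
\pi_0\ln(1+s)+\pi_1\ln(1+1/s)\le\sum_ud(\pi_u,\tilde\pi_u)+s\tilde\pi_0+\tilde\pi_1/s.
\]
We used Gibbs' inequality, and then $p\ln y\le d(p,q)+q(y-1)$. After minimizing over $s$, it remains to prove that
\[
\sum_{\rm allowed}\sqrt{\tilde\pi_0\tilde\pi_1}\le\sum_{\rm forbidden}\sqrt{\tilde\pi_0\tilde\pi_1}.
\]

On the cells $(G_1,C)$ and $(C,G_1)$, the summand is a fixed multiple of $\omega(C)$. For these cells the inequality is just $\omega(G_2)\le\Sigma$. On the other cells $(C,C')$, the summand is a fixed multiple of $\omega(C)\omega(C')$. These products add up to $\Omega^2$, where $\Omega=\omega(G_2)+\Sigma$. A part $C\ne G_1$ with $(C,C)$ allowed satisfies $\omega(C)\le\omega(G_2)\le\Omega/2$, so $\omega(C)^2\le\frac\Omega2\omega(C)$. Two distinct partners contribute $2\omega(C)\omega(C')\le\frac\Omega2(\omega(C)+\omega(C'))$. So the allowed cells carry at most $\Omega^2/2$. This proves \eqref{eq:mergeclaim}.

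\emph{Step 2: the types form a pattern.} Take the type set $(0,\infty)\cup\{\bullet_0,\bullet_1\}$, with $\alpha_0(z)=1$ and $\alpha_1(z)=z$. Let $\beta$ be the measure obtained by dividing the law of $(a_1,a_2)$ given $u$ by $\alpha_u(a_1)\alpha_u(a_2)$, with $\beta(\bullet_0,\bullet_1)=\beta(\bullet_1,\bullet_0)=0$. By (a) and (b), the two values of $u$ give the same measure on pairs of weights. So this is a pattern, except that it may have infinitely many types.

Put $\zeta_i=z_i^{1-2u}$ if $a_i$ is a weight, and $\zeta_i=0$ otherwise. Substituting in Definition \ref{dfn:pattern} gives
\[
Z_{01}=\E\,\frac{\zeta_1+\zeta_2}{1+\zeta_1\zeta_2}.
\]
For an edge with both ends in $G$, we have $\lambda_e=(z_1+z_2)/(1+z_1z_2)=\E[z_1^{1-2u}\mid z_1,z_2]$. So turning one end into $\bullet_u$ preserves its mean contribution to the rate, and turning both ends removes it. By (c), the rate is at most $\lambda_0$.

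\emph{Step 3: finitely many types.} Replace the weights outside $[1/T,T]$ by $\bullet_u$. As in Step 2, the rate does not increase. Neither does $I(a_1;a_2\mid u)$, and $I(u;a_1,a_2)$ increases by $o(1)$ as $T\to\infty$.

Next, round the weights to powers of $e^\epsilon$, push $\beta$ forward, and rescale $\alpha_1$ so that $Z_{11}=1$. The rate changes by a factor $e^{O(\epsilon)}$. Rounding the variables $a_1,a_2$ does not increase either mutual information, and the law of the new pattern has density $e^{O(\epsilon)}$ with respect to that of the rounded variables. Such a change of density increases a mutual information $I$ by at most $O(\epsilon)(1+I)$. Indeed, the new mutual information is at most the relative entropy with respect to the product of the old marginals, and the old information density has mean absolute value at most $I+1$.

For small $\epsilon$ we obtain a finite pattern of rate at most $\lambda_1$. Letting $\epsilon\to0$ and $T\to\infty$ gives
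\[
\kappa(\lambda_1)\le I(a_1;a_2\mid u)+\ln2-H(u\mid a_1,a_2).
\]
Together with \eqref{eq:mergeclaim}, this proves the lemma. \qed

\subsection{Extension from odd to even integers}\label{app:entire}

\begin{lem}\label{lem:entire}
Let $1/2<\lambda_0<1$ and $c_d\ge0$. If \eqref{eq:cone} holds for every odd $k$, then it holds for every $k\ge0$.
\end{lem}

\begin{proof}
Let $a_k$ be the right side of \eqref{eq:cone}. Since $0\le\lambda_0a_k\le a_{k+1}$, we have $c_k\le a_k=O(k+1)$. So $C(z)=\sum_dc_dz^d/d!$ is entire, and $e^{\lambda_0z}C(z)=\sum_ka_kz^k/k!$. Because the $c_d$ are non-negative,
\[
|C(z)|\le C(|z|)=O\big((1+|z|)e^{(1-\lambda_0)|z|}\big).
\]
The function $E(z)=e^{\lambda_0z}C(z)-(z-\rho)e^z$ has exponential type, and it is even by hypothesis. For $t\ge0$,
\[
|E(t)|=|E(-t)|=O\big((1+t)e^{(1-2\lambda_0)t}\big).
\]
Thus $E$ decays exponentially on $\R$, so its Fourier transform is real-analytic. By the Paley--Wiener theorem, this transform also has compact support. Hence $E=0$.
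\end{proof}

\subsection{The numerical lower bound in Proposition \ref{prop:numeric}}\label{app:numeric}

Take a pattern of rate at most $1/2$. Put $\zeta_1=\alpha_{1-u}(a)/\alpha_u(a)$ and $\zeta_2=\alpha_{1-u}(b)/\alpha_u(b)$. Then $\PP(u\mid a,b)=1/(1+\zeta_1\zeta_2)$, so the cost is $\ln2-g$, where
\[
g=\E\ln(1+\zeta_1\zeta_2)-I(a;b\mid u).
\]
Also $\E[\zeta_i\mid u]\le Z_{01}\le1/2$.

Let $X=\zeta_2-1/2$. For $t\ge0$ we have $Xe^{-tX}\le X$, so $\E[Xe^{-tX}\mid u]\le0$. Consequently, for constants $r\ge0$ and $0\le t\le1/4$,
\[
\E[(1+rX)e^{-tX}\mid u]\le\E[e^{-tX}\mid u]\le\E[e^{-X/4}\mid u].
\]
Given $(u,a)$, choose $r=\zeta_1/(1+\zeta_1/2)$ and $t=(1-\zeta_1)_+/4$, so that $1+rX=(1+\zeta_1\zeta_2)/(1+\zeta_1/2)$. Apply the variational formula for relative entropy to the laws of $b$ given $(u,a)$ and given $u$, with test function $(1+rX)e^{-tX}$. Then use $\ln y\le ye^{-1/40}-39/40$ and average. This gives
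\[
g\le\E\,\Gamma(\zeta_1)+\tfrac14\E\big[(1-\zeta_1)_+(\zeta_2-\tfrac12)\big],\qquad\Gamma(z)=\ln(1+z/2)+e^{1/10-z/4}-\tfrac{39}{40}.
\]
Let $\mu=\E\min(\zeta_1,1)$. Then $\E(1-\zeta_1)_+=1-\mu$, and
\[
\E[(1-\zeta_1)_+\zeta_2]\le\frac12\sum_{u,a,b}\beta(a,b)\big(\alpha_u(a)-\min(\alpha_0(a),\alpha_1(a))\big)\alpha_{1-u}(b)=Z_{01}-\mu .
\]
Therefore
\[
g\le\E\big[\Gamma(\zeta_1)-\tfrac18\min(\zeta_1,1)\big].
\]

The function $\Gamma$ is concave on $[0,\infty)$, because $(2+z)^2e^{1/10-z/4}\le64e^{-7/5}<16$. Its tangents at $z=0.2$ and $z=3.2$ give
\[
\Gamma(z)\le0.1333+0.1918\,z,\qquad\Gamma(z)\le0.259+0.0682\,z .
\]
Using the first for $z\le1$ and the second for $z\ge1$, we get $\Gamma(z)-\frac18\min(z,1)\le0.134+0.0682\,z$ for all $z\ge0$. Since $\E\zeta_1\le1/2$, it follows that $g\le0.1681$. The cost is thus at least $\ln2-0.1681>0.525$, whereas $2\ln1.3<0.5248$. \qed

\end{document}
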